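\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{cite}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}

\title{\bf A short convergence proof of the Gauss-Seidel iteration for generalized absolute value equations under an $M$-matrix condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo et al.\ \cite{llcc2025} proved that if $a_{ii}>|b_{ii}|$ for all $i$ and $\langle A\rangle-|B|$ is an $M$-matrix, then $Ax-B|x|=b$ has a unique solution and their generalized Gauss-Seidel (GGS) method converges to it from every initial vector. A short proof of this theorem is given. It consists of one triangle inequality and one telescoping sum, and it needs no spectral radius, weighted norm or fixed point theorem. The other convergence theorem of \cite{llcc2025}, which has an infinity norm hypothesis, is shown to be false as stated. A version with a corrected norm hypothesis follows from the same sum.

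\medskip
\noindent\textbf{Keywords:} Generalized absolute value equations; Gauss-Seidel iteration; $M$-matrix; Telescoping sum.
\end{abstract}

\section{Introduction}
Given $A,B\in\mathbb{R}^{n\times n}$ and $b\in\mathbb{R}^n$, the generalized absolute value equations (GAVEs) ask for a vector $x\in\mathbb{R}^n$ with
\begin{equation}\label{eq:gave}
Ax-B|x|=b,
\end{equation}
the absolute value being taken entry by entry. This problem was studied by Rohn \cite{rohn2004}. It is closely tied to linear complementarity \cite{mame2006} and is NP-hard in general \cite{mang2007}. Solvability conditions and algorithms are surveyed in \cite{hmhk2024}.

For $B=I$, Edalatpour et al.\ \cite{edhs2017} introduced a generalized Gauss-Seidel (GGS) method. Luo et al.\ \cite{llcc2025} extended it to a possibly singular $B$ with $|b_{ii}|<a_{ii}$ for all $i$, and stated two theorems on unique solvability and global convergence. One of them \cite[Theorem~3.2]{llcc2025} assumes that $\langle A\rangle-|B|$ is an $M$-matrix, where $\langle A\rangle$ is the comparison matrix of $A$. The other \cite[Theorem~3.1]{llcc2025} assumes diagonal dominance and an inequality between infinity norms.

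Two routes to the $M$-matrix theorem are available in earlier work. The first bounds the differences of the iterates by powers of a nonnegative matrix and shows that its spectral radius is less than one. This is the route of \cite{llcc2025}, where it takes six quoted lemmas on $M$-matrices, $H$-matrices and matrix powers. Sengar et al.\ \cite{sekd2026} recently used the same tools for another iteration for GAVEs. The second route comes from the classical theory of nonlinear Gauss-Seidel methods, for which we refer to \cite{orrh1970,more1972,bets1989}. In its shortest form it constructs a weighted maximum norm, proves that a sweep is a contraction in that norm, and applies Banach's theorem.

Both routes establish a geometric rate in order to obtain convergence. The aim of this paper is to show that this stage can be omitted. Under the $M$-matrix hypothesis, the lengths of the steps are bounded by the terms of a telescoping sum, so the iterates travel a finite distance and must converge. This proves \cite[Theorem~3.2]{llcc2025} in full, using nothing about $M$-matrices except their definition.

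Telescoping is an old device. Ortega and Rheinboldt \cite{orrh1967,orrh1970} use it to bound the partial sums of a Neumann series in their convergence proof for weak regular splittings, which is the closest precedent known to us. It also underlies Caristi's fixed point condition \cite{cari1976}, of which \eqref{eq:key} below is a vector analogue. A related decrease of weighted $\ell_1$ residuals is used for linear relaxation by Frommer and Szyld \cite{frsz2022}. Our contribution is to apply the device directly to the implicit GGS equations, so that no iteration matrix is ever formed.

The norm theorem \cite[Theorem~3.1]{llcc2025} cannot be proved as stated, because it is false. We give counterexamples, and we prove the theorem with one matrix in its norm hypothesis corrected. The diagonal dominance assumption is then unnecessary.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:ggs} recalls the GGS method and contains the convergence proofs. The counterexamples are in Section~\ref{sec:exam}, and Section~\ref{sec:con} concludes.

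\section{Preliminaries}\label{sec:pre}
The following notation is used throughout.
\begin{itemize}
\item Absolute values of vectors and matrices, and the relations $\le$ and $\ge$ between them, are entrywise.
\item For $p\in\{1,\infty\}$, $\|\cdot\|_p$ is the usual vector norm or the matrix norm it induces.
\item We write $A=D_A-L_A-U_A$ and $B=D_B-L_B-U_B$, with $D_A,D_B$ diagonal, $L_A,L_B$ strictly lower triangular and $U_A,U_B$ strictly upper triangular.
\item $D_A>|D_B|$ means that $a_{ii}>|b_{ii}|$ for every $i$.
\end{itemize}

The comparison matrix of $A$ is $\langle A\rangle=|D_A|-|L_A|-|U_A|$. A square matrix $C$ is an $M$-matrix if its off-diagonal entries are nonpositive, it is nonsingular, and $C^{-1}\ge0$. We use the triangle inequalities
\begin{equation}\label{eq:tri}
|Pu|\le|P|\,|u|,\qquad \bigl||u|-|v|\bigr|\le|u-v|
\end{equation}
for a matrix $P$ and vectors $u,v$. The lemma below, which also appears in \cite{llcc2025}, serves only to show that the iteration is defined.

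\begin{lem}\label{lem:scalar}
If $a,c\in\mathbb{R}$ and $a>|c|$, then $t\mapsto at-c|t|$ is a bijection of $\mathbb{R}$.
\end{lem}
\begin{proof}
The map equals $(a-c)t$ for $t\ge0$ and $(a+c)t$ for $t\le0$, and both slopes are positive.
\end{proof}

\section{Convergence of the GGS method for GAVEs}\label{sec:ggs}
Assume that $D_A>|D_B|$. We write $x\to x'$, and speak of a \emph{step}, when
\begin{equation}\label{eq:step}
(D_A-L_A)x'-(D_B-L_B)|x'|=U_Ax-U_B|x|+b.
\end{equation}
By Lemma~\ref{lem:scalar}, the rows of \eqref{eq:step} determine $x'_1,\ldots,x'_n$ in turn, so every $x$ has exactly one successor $x'$. Moreover, $x\to x$ holds exactly when $x$ solves GAVEs~\eqref{eq:gave}.

\begin{algorithm}[h]
\caption{The GGS method \cite{llcc2025}}\label{alg:ggs}
Choose $x^{(0)}\in\mathbb{R}^n$. For $k=0,1,2,\ldots$, let $x^{(k+1)}$ be the vector with $x^{(k)}\to x^{(k+1)}$.
\end{algorithm}

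We now prove the main theorem.

\begin{thm}[{\cite[Theorem~3.2]{llcc2025}}]\label{thm:main}
Let $D_A>|D_B|$ and let $C=\langle A\rangle-|B|$ be an $M$-matrix. Then, for every $b\in\mathbb{R}^n$, GAVEs~\eqref{eq:gave} have exactly one solution $x_*$, and the iterates of Algorithm~\ref{alg:ggs} converge to $x_*$ from every $x^{(0)}\in\mathbb{R}^n$.
\end{thm}

\begin{proof}
Put $N=|U_A|+|U_B|$ and $K=C^{-1}N\ge0$. Take two steps $x\to x'$ and $y\to y'$, and let $d=|x-y|$ and $d'=|x'-y'|$. Subtracting their equations gives
\begin{equation}\label{eq:diff}
\begin{aligned}
D_A(x'-y')={}&L_A(x'-y')+(D_B-L_B)(|x'|-|y'|)\\
&+U_A(x-y)-U_B(|x|-|y|).
\end{aligned}
\end{equation}
The diagonal of $D_A$ is positive, so \eqref{eq:tri} yields
$$
D_Ad'\le(|L_A|+|D_B|+|L_B|)\,d'+Nd.
$$
As $C=D_A-|L_A|-|D_B|-|L_B|-N$, this says that $Cd'\le N(d-d')$. Multiplying by $C^{-1}\ge0$, we get
\begin{equation}\label{eq:key}
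d'\le K(d-d').
\end{equation}

Let $d^{(k)}=|x^{(k+1)}-x^{(k)}|$. For two consecutive steps, \eqref{eq:key} reads $d^{(k)}\le K(d^{(k-1)}-d^{(k)})$. Hence, for every $m\ge1$,
\begin{equation}\label{eq:sum}
\sum_{k=1}^{m}d^{(k)}\le K\bigl(d^{(0)}-d^{(m)}\bigr)\le Kd^{(0)}.
\end{equation}
Thus the series $\sum_k(x^{(k+1)}-x^{(k)})$ converges absolutely, and $x^{(k)}$ tends to some $x_*$. Passing to the limit in \eqref{eq:step} shows that $x_*$ is a solution.

If $x$ and $y$ are solutions, then $x\to x$ and $y\to y$. So $d'=d$, and \eqref{eq:key} gives $|x-y|\le0$, that is, $x=y$.
\end{proof}

\begin{rem}
Each of the three proofs begins with a triangle inequality for the difference of two steps. They differ in what remains to be done.
\begin{itemize}
\item The proof in \cite{llcc2025} shows that two triangular matrices are $M$-matrices, bounds $|(D_A-L_A)^{-1}|$, applies the spectral radius theorem for $M$-splittings twice, and sums a Neumann series.
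\item The weighted norm proof shows that $w=C^{-1}(1,\ldots,1)^\top$ is positive and introduces the norm $\max_i|x_i|/w_i$. It extracts a factor $q<1$ from $Cw>0$, carries that factor through the sweep by induction or by choosing an extremal component, and invokes Banach's theorem.
\item The proof above multiplies by $C^{-1}$ and adds.
\end{itemize}
\end{rem}

\begin{rem}
Error bounds are not needed for Theorem~\ref{thm:main}, but under its hypotheses they follow at once. Applying \eqref{eq:sum} to the iteration started at $x^{(k-1)}$ gives
$$
|x^{(k)}-x_*|\le K\,|x^{(k)}-x^{(k-1)}|,\qquad k\ge1.
$$
For a linear rate, let $e^{(k)}=|x^{(k)}-x_*|$, $\varphi_k=\|Ke^{(k)}\|_1$ and $\kappa=\|K\|_1$. Apply \eqref{eq:key} to $x^{(k)}\to x^{(k+1)}$ and $x_*\to x_*$, and add the components, to get $\|e^{(k+1)}\|_1\le\varphi_k-\varphi_{k+1}$. Therefore $\varphi_{k+1}\le\kappa(\varphi_k-\varphi_{k+1})$, and
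$$
\|x^{(k+1)}-x_*\|_1\le\varphi_k\le\Bigl(\frac{\kappa}{1+\kappa}\Bigr)^{k}\varphi_0,\qquad k\ge0.
$$
\end{rem}

We turn to the norm criterion. Let $T=D_A-L_A$, which is nonsingular because $D_A>|D_B|$, and set
$$
\alpha=\|T^{-1}(D_B-L_B)\|_\infty,\qquad
\widetilde\alpha=\|T^{-1}(D_B+|L_B|)\|_\infty,
$$
$$
\beta=\|T^{-1}U_A\|_\infty+\|T^{-1}U_B\|_\infty.
$$
In \cite[Theorem~3.1]{llcc2025}, the conclusion of Theorem~\ref{thm:main} is asserted under the hypotheses
\begin{equation}\label{eq:printed}
\begin{gathered}
D_A>|D_B|,\qquad \widetilde\alpha+\beta<1,\\
W:=D_A-|L_A|-D_B-|L_B|\ \text{ is strictly row diagonally dominant}.
\end{gathered}
\end{equation}
The argument given there writes $D_B+|L_B|$ in place of $D_B-L_B$ in the identity \eqref{eq:diff}. These matrices agree only when $L_B\le0$, and Section~\ref{sec:exam} shows that \eqref{eq:printed} is not sufficient in general. The statement becomes true when $\widetilde\alpha$ is replaced by $\alpha$.

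\begin{thm}\label{thm:norm}
Let $D_A>|D_B|$ and $\alpha+\beta<1$. Then, for every $b\in\mathbb{R}^n$, GAVEs~\eqref{eq:gave} have exactly one solution, and the iterates of Algorithm~\ref{alg:ggs} converge to it from every $x^{(0)}\in\mathbb{R}^n$.
\end{thm}

\begin{proof}
For two steps $x\to x'$ and $y\to y'$, let now $d=\|x-y\|_\infty$ and $d'=\|x'-y'\|_\infty$. Move $L_A(x'-y')$ to the left of \eqref{eq:diff}, multiply by $T^{-1}$ and take norms, as in \cite{llcc2025}. This gives $d'\le\alpha d'+\beta d$, which is \eqref{eq:key} with the number $K=\beta/(1-\alpha-\beta)\ge0$. The last two paragraphs of the proof of Theorem~\ref{thm:main} now apply with $\|\cdot\|_\infty$ in place of $|\cdot|$.
\end{proof}

\begin{rem}
By Theorem~\ref{thm:norm}, the assertion of \cite[Theorem~3.1]{llcc2025} is valid whenever $\alpha\le\widetilde\alpha$, even without the condition on $W$. This covers the case $L_B\le0$, in which $\alpha=\widetilde\alpha$, and in particular the case $B=I$ of \cite{edhs2017}. It also covers the case in which $L_A\ge0$ and $D_B\ge0$. Indeed, forward substitution then shows that $T^{-1}\ge0$, so that $|T^{-1}(D_B-L_B)|\le T^{-1}(D_B+|L_B|)$.
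\end{rem}

\section{Counterexamples}\label{sec:exam}
The two examples of this section satisfy \eqref{eq:printed} and have $U_B=0$. All computations are exact. The first shows that existence and convergence can each fail.

\begin{exam}\label{ex:1}
Let
$$
A=\begin{pmatrix}4&1\\6&6\end{pmatrix},\qquad
B=\begin{pmatrix}2&0\\-2&-3\end{pmatrix}.
$$
Then $D_A>|D_B|$, and
$$
W=\begin{pmatrix}2&0\\-8&9\end{pmatrix},\quad
T^{-1}(D_B+|L_B|)=\begin{pmatrix}\frac12&0\\[2pt]-\frac16&-\frac12\end{pmatrix},\quad
T^{-1}U_A=\begin{pmatrix}0&-\frac14\\[2pt]0&\frac14\end{pmatrix}.
$$
So $\widetilde\alpha+\beta=\frac23+\frac14<1$, and \eqref{eq:printed} holds. The equations \eqref{eq:gave} are
$$
4x_1-2|x_1|+x_2=b_1,\qquad 6x_1+2|x_1|+6x_2+3|x_2|=b_2.
$$
Subtracting three times the first from the second gives
$$
(8|x_1|-6x_1)+3(x_2+|x_2|)=b_2-3b_1.
$$
Both terms on the left are nonnegative. Hence there is no solution for $b=(1,0)^\top$.

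For $b=0$, the same identity forces $x_1=0$, and the first equation then gives $x_2=0$. The solution is therefore unique. Nevertheless, substitution in \eqref{eq:step} shows that the iterates starting from $(3,-8)^\top$ are $x^{(k)}=(4/3)^k(3,-8)^\top$, and they diverge.
\end{exam}

The second example shows that uniqueness can fail, and that assuming $D_B\ge0$ does not repair the statement.

\begin{exam}\label{ex:2}
Let
$$
A=\begin{pmatrix}12&0&-8\\12&24&8\\0&9&10\end{pmatrix},\quad
B=\begin{pmatrix}3&0&0\\-9&0&0\\0&0&0\end{pmatrix},\quad\text{so that}\quad
W=\begin{pmatrix}9&0&0\\-21&24&0\\0&-9&10\end{pmatrix}.
$$
Again $D_A>|D_B|$. The only nonzero column of $T^{-1}(D_B+|L_B|)$ is $(\frac14,\frac14,-\frac9{40})^\top$, and that of $T^{-1}U_A$ is $(\frac23,-\frac23,\frac35)^\top$. So $\widetilde\alpha+\beta=\frac14+\frac23<1$, and \eqref{eq:printed} holds. For $v=(8,-10,9)^\top$ we have
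$$
Av=B|v|=(24,-72,0)^\top.
$$
Thus every $tv$ with $t\ge0$ solves GAVEs~\eqref{eq:gave} with $b=0$.
\end{exam}

\section{Conclusion}\label{sec:con}
When $D_A>|D_B|$ and $\langle A\rangle-|B|$ is an $M$-matrix, the single inequality \eqref{eq:key} yields existence and uniqueness of the solution of GAVEs~\eqref{eq:gave} and global convergence of the GGS method. The norm criterion of \cite{llcc2025} fails as stated. It holds, by the same argument and without diagonal dominance, once $D_B+|L_B|$ is replaced by $D_B-L_B$.

\end{document}
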